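# Minimum Interventions in Datalog with Negation: From Subtrees to Normal Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the well-founded semantics, a Boolean Datalog query is true, false, or undefined. We ask for the fewest fact insertions and deletions that give it a prescribed value. Consider the prime implicants of "the answer differs from the target" that hold at the observed database, and call their sets of facts supports. For an undefined answer, Thapa recently computed a minimum intervention in polynomial time under three assumptions: only one determinate value is reachable, the implicants cover every undefined state, and the supports are subtrees of a common tree. The accompanying optimality certificate needs the tree and the possibly exponential list of implicants.

We replace subtrees by arbitrary normal hypergraphs, in which every subfamily has equal transversal and packing numbers. Suppose that the program is fixed, the target is reachable, the supports form a normal hypergraph, and the implicants cover every state that misses the target. From the instance and target alone, we compute a minimum intervention and equally many disjoint supports in deterministic polynomial time. All three truth values may be reachable. The underlying result is a polynomial-time algorithm for minimum transversals and maximum packings of a normal hypergraph given only by a transversal test. Weakening normality to the Helly property, to perfection, or to the min–max equality for the whole family makes the problem NP-hard. Coverage cannot be dropped unless NP = RP.

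## 1 Introduction

A user who receives an unwanted query answer may want a smallest change to the data that produces a different one, together with evidence that no smaller change works. Disjoint sets of facts provide such evidence. If every successful change must touch each of $k$ disjoint sets, then at least $k$ facts must change. We study when a change and matching evidence can be computed efficiently for Datalog with negation under the well-founded semantics (WFS) [18].

Thapa [13] gives a sufficient condition in the Subtree Min–Max Theorem. It concerns the *supports*, the minimal sets of facts whose observed status keeps the answer undefined. The theorem requires the supports to be subtrees of a tree on the mutable facts, and it allows only one of true and false to be reachable. Both requirements fail for simple programs.

**Example 1.** An alarm is raised when two conflicting tasks are active, unless it is excused:

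$$
\begin{aligned}
\mathsf{alarm}&\leftarrow \mathsf{conflict}(x,y),\ \mathsf{active}(x),\ \mathsf{active}(y),\ \neg\mathsf{excused},\\
\mathsf{excused}&\leftarrow \mathsf{waiver},\ \neg\mathsf{alarm}.
\end{aligned}
$$

The fixed conflicts are $(1,2),(2,3),(3,4),(4,1)$. The mutable facts are $\mathsf{waiver}$ and $a_i=\mathsf{active}(i)$ for $1\le i\le4$, and all five are present. The query $\mathsf{alarm}$ is undefined. Deleting $\mathsf{waiver}$ makes it true. It becomes false exactly when the deleted facts meet each of

$$\{a_1,a_2\},\qquad\{a_2,a_3\},\qquad\{a_3,a_4\},\qquad\{a_4,a_1\}.$$

No tree has all four pairs as edges. Nevertheless, deleting $a_1$ and $a_3$ makes the query false, and the first and third pairs show that two changes are necessary.

The four pairs form a *normal* hypergraph [9]: in every subfamily, the least number of elements meeting all sets equals the greatest number of disjoint sets. By definition, this is the largest class closed under taking subfamilies on which disjoint sets always certify the optimum. For a listed normal hypergraph, linear programming finds the optimum. Our difficulty is that a query can have exponentially many supports, and evaluating it only tests one proposed change.

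**Our contributions.**

1. **Residual components.** Remove the elements of one edge from a hypergraph and take the connected components of the edges that remain intact. For a normal hypergraph on $n$ elements, we prove that at most $n^3$ components arise over all choices of the removed edge (Section 3, Theorem 6).

2. **Certificates for maximum packings.** We show that a subfamily contains a maximum packing if no single new edge improves it inside the ground set, a residual component, or the complement of one (Section 4, Theorem 8).

3. **Tractable interventions.** We compute a minimum transversal and a maximum packing of any normal hypergraph in polynomial time from a transversal test. For a fixed program and a reachable target, this gives a minimum intervention and its certificate whenever the supports are normal and satisfy coverage (Section 5, Theorems 10 and 11).

4. **Complexity bounds.** We prove hardness for three weakenings of normality, and for normal supports without coverage (Section 6, Proposition 13).

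## Related Work

Meliou et al. [10] study causes and responsibility for conjunctive queries. Thapa and Staab treat positive and stratified Datalog [14, 15], and Thapa [13] treats recursion through negation. We use the intervention model of [13] and strengthen its Theorem 24. That paper also asks for conditions under which a prescribed value can be reached optimally in polynomial time when both true and false are reachable. Theorem 11 supplies one such condition.

The algorithm in [13] is that of van den Heuvel and Johnson [17], who find a minimum transversal of a subtree hypergraph with $O(n^3)$ transversal tests. This is the closest earlier result to Theorem 10. Their motivation was source location in digraphs, which Bárász, Becker, and Frank [2] also solve in polynomial time. Subtree hypergraphs have the Helly property and chordal intersection graphs. Normal hypergraphs have the Helly property and arbitrary perfect intersection graphs [9]. They include all balanced hypergraphs [3]. Our polynomial has much higher degree than that of [17], so the gain is in the class of inputs.

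Growing an explicit subfamily from edges returned by an oracle is the implicit hitting set approach of Chandrasekaran, Karp, Moreno-Centeno, and Vempala [5, 11]. We follow that approach, and choose the queries so that polynomially many suffice. A transversal test is equivalent to the filter oracle used by Abdi et al. [1], who prove an exponential lower bound for recognizing ideal clutters.

We use blocker duality [7] and the polyhedral theory of perfect graphs [6, 8, 9]. The induction in Section 4 resembles dynamic programming over the components of minimal separators, as in Bouchitté and Todinca [4]. The alternating sum in Section 3 is analogous to Möbius inversion for Minkowski sums of simplices [12].

## 2 Preliminaries

**Intervention Instances.** Following [13], an instance is a tuple $I=(\Pi,D^{\mathsf x},X,E,q)$. Here $\Pi$ is a safe Datalog program with default negation, and $D^{\mathsf x}$ and $X$ are disjoint finite sets of fixed and mutable extensional facts. The set $E\subseteq X$ is the observed state, and $q$ is a ground query atom. We write $n=|X|$.

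For a state $F\subseteq X$, let $\mathsf{ans}(F)\in\{\top,\bot,\mathsf u\}$ be the WFS value of $q$ under $\Pi$ on $D^{\mathsf x}\cup F$. For fixed $\Pi$, this value is computable in polynomial time [18]. Games are the instances of the program $\Pi_{\mathsf{Win}}$ with the single rule
$$\mathsf{Win}(x)\leftarrow\mathsf{Move}(x,y),\neg\mathsf{Win}(y).$$
Its three values correspond to winning, losing, and drawn positions.

Let $c\ne\mathsf{ans}(E)$ be a target value. A *$c$-intervention* is a set $\Delta\subseteq X$ with $\mathsf{ans}(E\mathbin\triangle\Delta)=c$. The target is *reachable* if such a set exists, and $\delta_c(E)$ is the least size of one.

**Hypergraphs.** A hypergraph $\mathcal H$ on $X$ is a set of nonempty subsets of $X$, called edges. A *transversal* is a subset of $X$ meeting every edge. A *packing* is a set of pairwise disjoint edges. The minimum transversal size $\tau(\mathcal H)$ is at least the maximum packing size $\nu(\mathcal H)$. For $W\subseteq X$, let
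$$\mathcal H[W]=\{B\in\mathcal H\mid B\subseteq W\}.$$
We write $\chi_B\in\mathbb R^X$ for the incidence vector of $B$.

**Supports.** A term is a conjunction of literals, each requiring a mutable fact to be present or absent. Its support is the set of facts it mentions. A prime implicant of a property of states is an inclusion-minimal term that implies the property.

**Definition 2.** Let $c\ne\mathsf{ans}(E)$ be reachable. The *support hypergraph* $\mathcal H_{E,c}$ consists of the supports of the prime implicants of "$\mathsf{ans}(F)\ne c$" that $E$ satisfies. *Coverage* holds if every state $F$ with $\mathsf{ans}(F)\ne c$ satisfies one of these implicants.

Reachability makes every support nonempty. If only $\mathsf u$ and $c$ occur as answers, these are the support hypergraph and the coverage condition of [13]. The next lemma is an instance of blocker duality, proved in Appendix A.

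**Lemma 3.** *Let $c\ne\mathsf{ans}(E)$ be reachable. A set is a transversal of $\mathcal H_{E,c}$ exactly when it contains a $c$-intervention. Under coverage, the transversals are exactly the $c$-interventions.*

**Normal Hypergraphs.** A hypergraph $\mathcal H$ is *normal* if $\tau(\mathcal P)=\nu(\mathcal P)$ for every $\mathcal P\subseteq\mathcal H$. It has the *Helly property* if every nonempty family of pairwise intersecting edges has a common element. Its *intersection graph* has vertex set $\mathcal H$ and joins edges that intersect. We use the following classical facts.

**Theorem 4** (Lovász [9], Fulkerson [8], Chvátal [6]). *A graph is perfect exactly when its complement is perfect. A hypergraph is normal exactly when it has the Helly property and a perfect intersection graph. If $\mathcal H$ is normal, then*
$$\Bigl\{y\in\mathbb R_{\ge0}^{\mathcal H}\ \Big|\ \sum_{B\in\mathcal H}y_B\chi_B\le\mathbf 1\Bigr\}$$
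*is the convex hull of the incidence vectors of its packings.*

In particular, linear programming computes $\nu$ in polynomial time for an explicitly listed normal hypergraph.

## 3 Residual Components

Fix a hypergraph $\mathcal H$. A subset of $X$ is *connected* if it is the union of a nonempty family of edges whose intersection graph is connected. The *components* of $W\subseteq X$ are its maximal connected subsets. We denote their family by $\mathsf{comp}_{\mathcal H}(W)$.

Two intersecting connected sets have a connected union. Hence the components of $W$ are disjoint, each edge of $\mathcal H[W]$ lies in one of them, and

$$\text{a connected subset of }W\text{ that meets a component of }W\text{ lies inside it.}\tag{1}$$

The *residual components* of $\mathcal H$ are the members of
$$\mathsf{Res}(\mathcal H)=\bigcup_{B\in\mathcal H}\mathsf{comp}_{\mathcal H}(X\setminus B).$$
We bound their number by linear algebra. Among the edges through one element, being disjoint from a given connected set turns out to be a linear function of the incidence vector.

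**Lemma 5.** *Let $\mathcal H$ be normal, let $x\in X$, and let $\mathcal S$ be the set of edges containing $x$. If real numbers $a_B$ satisfy $\sum_{B\in\mathcal S}a_B\chi_B=0$, then every connected set $D$ satisfies*
$$\sum_{B\in\mathcal S:\ B\cap D=\varnothing}a_B=0.$$

*Proof sketch.* Give the edges nonnegative weights. By Theorem 4, the maximum weight of a packing inside $X\setminus B$ respects every linear relation among the vectors $\chi_B$ with $B\in\mathcal S$. An alternating sum of these maxima, over suitable weights, detects whether $D\subseteq X\setminus B$. Appendix B gives the full proof. ∎

Order $X$, and list the edges of $\mathcal H$ in any order. Call an edge an *anchor* if its incidence vector is outside the span of the vectors of the earlier edges with the same least element. There are at most $n$ anchors for each least element, so at most $n^2$ in total.

**Theorem 6.** *If $\mathcal H$ is normal and $\mathcal A$ is its set of anchors, then*
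$$\mathsf{Res}(\mathcal H)=\bigcup_{A\in\mathcal A}\mathsf{comp}_{\mathcal H}(X\setminus A).$$
*In particular, $|\mathsf{Res}(\mathcal H)|\le n^3$.*

*Proof sketch.* Downward induction on $D$ extends Lemma 5 from the condition "$B$ misses $D$" to the condition "$D$ is a component of $X\setminus B$". Write $\chi_B$ as a combination of anchors. Each component of $X\setminus B$ must then occur for one of those anchors (Appendix B). ∎

## 4 Certificates for Maximum Packings

A subfamily may need many new edges at once before its packing number rises. We show that single edges suffice if improvements are also sought inside the following *test sets*:
$$\mathsf{Test}(\mathcal H)=\{X\}\cup\{D,\ X\setminus D\mid D\in\mathsf{Res}(\mathcal H)\}.$$

**Definition 7.** Let $\mathcal P\subseteq\mathcal G$ be hypergraphs on $X$. A set $C\subseteq X$ is *saturated* for $(\mathcal P,\mathcal G)$ if
$$\nu(\mathcal P[C]\cup\{B\})=\nu(\mathcal P[C])\qquad\text{for all }B\in\mathcal G[C].$$

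**Theorem 8.** *Let $\mathcal P\subseteq\mathcal G\subseteq\mathcal H$ be hypergraphs on $X$. If every member of $\mathsf{Test}(\mathcal H)$ is saturated for $(\mathcal P,\mathcal G)$, then $\nu(\mathcal P)=\nu(\mathcal G)$.*

*Proof sketch.* We induct over $X$, the residual components, and the components of their complements. Suppose a maximum packing inside one of these sets uses an edge $B\notin\mathcal P$. Either $B$ lies in a smaller such set that no member of the packing crosses, or all other members lie in smaller such sets avoiding $B$. In the first case, induction eliminates $B$. In the second, induction replaces all other members by edges of $\mathcal P$, and saturation applies (Appendix C). ∎

The theorem does not need normality. Moreover, the same test sets serve for every subfamily $\mathcal G$, which will let us choose a transversal one element at a time.

For normal hypergraphs, saturation takes one transversal test. Let
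$$U(\mathcal P)=\{x\in X\mid\nu(\mathcal P[X\setminus\{x\}])<\nu(\mathcal P)\}$$
be the set of elements covered by every maximum packing of $\mathcal P$.

**Lemma 9.** *If $\mathcal P\cup\{B\}$ is normal, then $\nu(\mathcal P\cup\{B\})>\nu(\mathcal P)$ exactly when $B\cap U(\mathcal P)=\varnothing$.*

Appendix C proves the lemma. Taking $B\in\mathcal P$ shows that $U(\mathcal P)\ne\varnothing$ whenever $\mathcal P$ is normal and nonempty.

## 5 Normal Min–Max Theorem

Let $\mathcal H$ be a normal hypergraph given by a test that decides whether a set is a transversal. A set $W$ contains an edge exactly when $X\setminus W$ fails the test. If $W$ contains an edge, scan its elements and discard each one whose removal preserves this property. The remaining set is an edge. Thus $n+1$ tests find a member of $\mathcal H[W]$ or show that there is none.

**Transversal algorithm.** We maintain an explicit *pool* $\mathcal P\subseteq\mathcal H$, initially empty, and a family $\mathcal T$ of test sets. Edges are never removed from the pool.

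The procedure $\mathsf{Saturate}(W)$ looks for a set $C\in\mathcal T$ such that
$$(C\cap W)\setminus U(\mathcal P[C\cap W])\tag{2}$$
contains an edge of $\mathcal H$. It adds that edge to $\mathcal P$ and repeats, until no such $C$ exists. A *round* has three steps.

1. Set $\mathcal T=\mathsf{Test}(\mathcal P)$, and keep $\mathcal T$ fixed during the round. Set $W=X$ and run $\mathsf{Saturate}(W)$.
2. While $\mathcal P[W]\ne\varnothing$, do the following. Run $\mathsf{Saturate}(W\setminus\{x\})$ for every $x\in W$. Then choose the least element of $U(\mathcal P[W])$ and remove it from $W$.
3. If $|X\setminus W|=\nu(\mathcal P)$, return $X\setminus W$ and a maximum packing of $\mathcal P$. Otherwise start another round.

**Theorem 10.** *Given a transversal test for a normal hypergraph on $n$ elements, the algorithm returns a minimum transversal and a maximum packing. It is deterministic, and its running time and number of tests are polynomial in $n$.*

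*Proof sketch.* Each round ends with a transversal. If the round creates no new residual component of the pool, Theorem 8 shows that each chosen element lowers the packing number by one, and the round succeeds. Otherwise, Theorem 6 shows that a new anchor appears or the components left by an old anchor change. This happens in at most $2n^3$ rounds (Appendix D). ∎

**Theorem 11.** *Fix a safe Datalog program with negation. Let $I$ be an instance and $c\ne\mathsf{ans}(E)$ a reachable target such that $\mathcal H_{E,c}$ is normal. Then*
$$\delta_c(E)=\tau(\mathcal H_{E,c})=\nu(\mathcal H_{E,c}).$$
*If coverage also holds, then from $I$ and $c$ alone we can compute, in deterministic polynomial time, a minimum $c$-intervention $\Delta$ and $|\Delta|$ pairwise disjoint supports.*

*Proof.* Lemma 3 gives the first equality, and normality gives the second. Under coverage, Lemma 3 shows that $\Delta$ is a transversal exactly when $\mathsf{ans}(E\mathbin\triangle\Delta)=c$. This test takes polynomial time, so Theorem 10 applies. ∎

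Theorem 24 of [13] assumes an undefined observation, answers only in $\{\mathsf u,c\}$, coverage, and supports that are nonempty subtrees of a tree. These assumptions make $c$ reachable. Every family of subtrees has $\tau=\nu$, so they also make $\mathcal H_{E,c}$ normal. Theorem 11 therefore applies to all of those instances, and it obtains the disjoint supports without the tree or the list.

Allowing a third truth value is an easy consequence of defining supports relative to the target. The substantial extension is from subtrees to normal hypergraphs, which can have exponentially many edges and no tree representation.

**Example 12.** Let $G=(N,A)$ be a bipartite graph, and let $X=\{o\}\cup N\cup A$ for a fresh element $o$. For each $v\in N$ and each inclusion-minimal vertex cover $K$, take the sets
$$S_v=\{v\}\cup\{e\in A\mid v\in e\},\qquad B_K=\{o\}\cup K\cup\{e\in A\mid e\subseteq K\}.$$
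They form a normal hypergraph, which is the support hypergraph of a polynomial-size game satisfying coverage. The optimum is one more than the independence number of $G$. If $G$ has a cycle, the supports are not subtrees of any tree. If $G$ has an induced matching of size $m$, there are at least $2^m$ supports. Appendix E verifies these claims.

## 6 Complexity

By Theorem 4, normality combines the Helly property with perfection. Neither suffices alone for the algorithm, and neither does the equality $\tau=\nu$ for the whole family. Coverage is unnecessary for the equalities in Theorem 11, but the algorithm needs it.

**Proposition 13.** *Consider instances of $\Pi_{\mathsf{Win}}$ with an undefined observation and reachable target $\top$.*

1. *Computing $\delta_\top(E)$ is NP-hard when coverage holds and the supports have the Helly property.*
2. *Computing $\delta_\top(E)$ is NP-hard when coverage holds and the supports have a chordal, hence perfect, intersection graph.*
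3. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a minimum intervention on all instances with coverage and $\tau(\mathcal H_{E,\top})=\nu(\mathcal H_{E,\top})$.*
4. *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a minimum intervention on all instances whose supports are singletons, if coverage is not assumed.*

*Proof sketch.* A game can evaluate any Boolean circuit on its mutable moves [13]. We apply this to standard reductions: from vertex cover for the first claim, from satisfiability for the next two, and from satisfiability with at most one solution for the last (Appendix E). ∎

## 7 Conclusion and Outlook

For a fixed program and a reachable target, coverage and normality suffice to compute a minimum intervention and a matching family of disjoint supports in polynomial time. The algorithm accesses the program only through query evaluation. Its analysis rests on the cubic bound for residual components of normal hypergraphs.

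Two limitations suggest further work. Our bound on the pool is $O(n^9)$ edges, which we have not tried to optimize. Also, coverage and normality are promises that the algorithm does not test, and testing coverage is coNP-complete [13]. Syntactic conditions on programs and data that guarantee both would make the theorem easier to apply.

## References

[1] A. Abdi, G. Cornuéjols, B. Guenin, and L. Tunçel. Testing idealness in the filter oracle model. arXiv:2202.07299, 2022.

[2] M. Bárász, J. Becker, and A. Frank. An algorithm for source location in directed graphs. *Operations Research Letters* 33(3):221–230, 2005.

[3] C. Berge and M. Las Vergnas. Sur un théorème du type König pour hypergraphes. *Annals of the New York Academy of Sciences* 175:32–40, 1970.

[4] V. Bouchitté and I. Todinca. Treewidth and minimum fill-in: grouping the minimal separators. *SIAM Journal on Computing* 31(1):212–232, 2001.

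[5] K. Chandrasekaran, R. Karp, E. Moreno-Centeno, and S. Vempala. Algorithms for implicit hitting set problems. *SODA*, 2011. arXiv:1102.1472.

[6] V. Chvátal. On certain polytopes associated with graphs. *Journal of Combinatorial Theory, Series B* 18:138–154, 1975.

[7] J. Edmonds and D. R. Fulkerson. Bottleneck extrema. *Journal of Combinatorial Theory* 8:299–306, 1970.

[8] D. R. Fulkerson. Anti-blocking polyhedra. *Journal of Combinatorial Theory, Series B* 12:50–71, 1972.

[9] L. Lovász. Normal hypergraphs and the perfect graph conjecture. *Discrete Mathematics* 2:253–267, 1972.

[10] A. Meliou, W. Gatterbauer, K. F. Moore, and D. Suciu. The complexity of causality and responsibility for query answers and non-answers. *PVLDB* 4(1):34–45, 2010.

[11] E. Moreno-Centeno and R. M. Karp. The implicit hitting set approach to solve combinatorial optimization problems with an application to multigenome alignment. *Operations Research* 61(2):453–468, 2013.

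[12] A. Postnikov. Permutohedra, associahedra, and beyond. *International Mathematics Research Notices* 2009(6):1026–1106.

[13] R. B. Thapa. Causal resolution of undefined answers in Datalog with negation. arXiv:2611.11756, 2026.

[14] R. B. Thapa and S. Staab. Causality and minimal supports in recursive Datalog. arXiv:2607.16443, 2026.

[15] R. B. Thapa and S. Staab. Causal explanations for stratified Datalog. arXiv:2608.21141, 2026.

[16] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47:85–93, 1986.

[17] J. van den Heuvel and M. Johnson. Transversals of subtree hypergraphs and the source location problem in digraphs. *Networks* 51(2):113–119, 2008.

[18] A. Van Gelder, K. A. Ross, and J. S. Schlipf. The well-founded semantics for general logic programs. *Journal of the ACM* 38(3):620–650, 1991.

# Appendix

## A Supports and Interventions

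*Proof of Lemma 3.* For each $B\subseteq X$, exactly one term with support $B$ holds at $E$. This term holds at $E\mathbin\triangle\Delta$ exactly when $B\cap\Delta=\varnothing$. It therefore implies $\mathsf{ans}\ne c$ exactly when $B$ meets every $c$-intervention. The supports are the minimal sets with this property. Hence
$$
\begin{aligned}
\Delta\text{ is a transversal}
&\iff X\setminus\Delta\text{ contains no support}\\
&\iff X\setminus\Delta\text{ misses some }c\text{-intervention}\\
&\iff\Delta\text{ contains a }c\text{-intervention}.
\end{aligned}
$$
Suppose coverage holds and $\Delta$ is not a $c$-intervention. Then $E\mathbin\triangle\Delta$ satisfies one of the implicants, so $\Delta$ misses its support and is not a transversal. ∎

## B Residual Components

For $w\in\mathbb R_{\ge0}^{\mathcal H}$, let $\nu_w(W)$ be the maximum total weight of a packing in $\mathcal H[W]$.

**Lemma 14.** *Under the assumptions of Lemma 5, every $w\in\mathbb R_{\ge0}^{\mathcal H}$ satisfies*
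$$\sum_{B\in\mathcal S}a_B\,\nu_w(X\setminus B)=0.$$

*Proof.* Let $\mathcal L=\mathcal H\setminus\mathcal S$. For a probability vector $\lambda$ on $\mathcal S$, define
$$
f(\lambda)=\max\Bigl\{\sum_{A\in\mathcal L}w_Ay_A\ \Big|\ y\in\mathbb R_{\ge0}^{\mathcal L},\ \ \sum_{A\in\mathcal L}y_A\chi_A\le\mathbf 1-\sum_{B\in\mathcal S}\lambda_B\chi_B\Bigr\}.
$$
We claim that
$$f(\lambda)=\sum_{B\in\mathcal S}\lambda_B\,\nu_w(X\setminus B).\tag{3}$$

For each $B\in\mathcal S$, choose a maximum-weight packing in $\mathcal H[X\setminus B]\subseteq\mathcal L$. The average of their incidence vectors with coefficients $\lambda_B$ is feasible. This gives "$\ge$" in (3).

Conversely, let $y$ be feasible. By Theorem 4, $(\lambda,y)$ is a convex combination of packings of $\mathcal H$. Each packing has at most one member of $\mathcal S$, since these edges share $x$. As $\sum_B\lambda_B=1$, each packing with a positive coefficient has exactly one. The packings containing $B\in\mathcal S$ have total coefficient $\lambda_B$. In each of them, the other members have total weight at most $\nu_w(X\setminus B)$. This gives "$\le$".

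Now assume $a\ne0$, as the lemma is otherwise trivial. Coordinate $x$ of the relation gives $\sum_Ba_B=0$. Splitting $a$ into its positive and negative parts therefore gives $a=s(\lambda-\mu)$, where $s>0$ and $\lambda,\mu$ are probability vectors. The relation says that $\sum_B\lambda_B\chi_B=\sum_B\mu_B\chi_B$. Thus $f(\lambda)$ and $f(\mu)$ are values of the same linear program, and (3) proves the lemma. ∎

*Proof of Lemma 5.* Write $D=A_1\cup\dots\cup A_s$, where the $A_j$ are distinct edges and each $A_j$ with $j\ge2$ meets an earlier one. For $J\subseteq[s]=\{1,\dots,s\}$, let $w^J$ give weight $2^j$ to $A_j$ for $j\in J$, and weight zero to all other edges. Put
$$\Phi(W)=\sum_{J\subseteq[s]}(-1)^{|J|}\,\nu_{w^J}(W).$$

1. *If $D\not\subseteq W$, then $\Phi(W)=0$.* Some $A_j$ is not contained in $W$. The value $\nu_{w^J}(W)$ does not depend on whether $j\in J$, so the terms cancel in pairs.

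2. *If $D\subseteq W$, then $\Phi(W)=-2$.* Here $\nu_{w^J}(W)$ equals the maximum weight $g(J)$ of a packing in $\{A_j\mid j\in J\}$. Let $\sigma_t=\sum_{J\subseteq[t]}(-1)^{|J|}g(J)$, so that $\sigma_1=-2$.

   Take $t\ge2$ and $J\subseteq[t-1]$. Since $2^t$ exceeds the sum of all earlier weights,
   $$g(J\cup\{t\})=2^t+g(\{j\in J\mid A_j\cap A_t=\varnothing\}).$$
   Some $A_i$ with $i<t$ meets $A_t$, and the right side does not depend on whether $i\in J$. The terms of $\sigma_t$ whose index set contains $t$ thus cancel in pairs. Hence $\sigma_t=\sigma_{t-1}$, and $\Phi(W)=\sigma_s=-2$.

Apply Lemma 14 to each $w^J$ and add the equations with signs $(-1)^{|J|}$. This gives
$$0=\sum_{B\in\mathcal S}a_B\,\Phi(X\setminus B)=-2\sum_{B\in\mathcal S:\ B\cap D=\varnothing}a_B.\qquad∎$$

*Proof of Theorem 6.* Let $B_0$ be an edge that is not an anchor. Let $x$ be its least element, and let $\mathcal S$ be the set of edges containing $x$. By induction along the list, $\chi_{B_0}$ is in the span of the anchors with least element $x$. Hence there is a relation $\sum_{B\in\mathcal S}a_B\chi_B=0$ in which $a_{B_0}=1$ and every other nonzero coefficient belongs to an anchor.

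For a connected set $D$, define
$$\gamma(D)=\sum_{B\in\mathcal S:\ D\in\mathsf{comp}_{\mathcal H}(X\setminus B)}a_B.$$
If $B$ misses $D$, exactly one component of $X\setminus B$ contains $D$. If $B$ meets $D$, none does. Lemma 5 therefore gives
$$\sum_{D'\supseteq D,\ D'\text{ connected}}\gamma(D')=\sum_{B\in\mathcal S:\ B\cap D=\varnothing}a_B=0.$$
An inclusion-maximal $D$ with $\gamma(D)\ne0$ would violate this equation. Thus $\gamma$ vanishes on all connected sets.

Let $D\in\mathsf{comp}_{\mathcal H}(X\setminus B_0)$. The sum $\gamma(D)=0$ includes the term $a_{B_0}=1$, so it includes another nonzero term. Hence $D\in\mathsf{comp}_{\mathcal H}(X\setminus A)$ for an anchor $A$. Finally, there are at most $n^2$ anchors, and each leaves at most $n$ components. ∎

## C Certificates for Maximum Packings

*Proof of Theorem 8.* Connectedness and components refer to $\mathcal H$, and saturation refers to $(\mathcal P,\mathcal G)$. Call $C$ a *region* if $C=X$, or if $C$ is a component of $X\setminus A$ for some $A\in\mathcal H\cup\mathsf{Res}(\mathcal H)$. Every such $A$ is connected.

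1. *Every region is saturated.* The set $X$ and the residual components are saturated by assumption. Any other region $C$ is a component of $X\setminus D$ for some $D\in\mathsf{Res}(\mathcal H)$. By (1), each edge inside $X\setminus D$ lies inside $C$ or misses $C$. An edge of $\mathcal G[C]$ that raised $\nu(\mathcal P[C])$ would therefore raise $\nu(\mathcal P[X\setminus D])$. This is impossible because $X\setminus D$ is saturated.

2. *Induction.* We prove $\nu(\mathcal P[C])=\nu(\mathcal G[C])$ for every region $C$, by induction on $|C|$. The case $C=X$ is the theorem. Among the maximum packings of $\mathcal G[C]$, choose $\mathcal M$ with the fewest edges outside $\mathcal P$. If $\mathcal M\subseteq\mathcal P$, we are done. Otherwise fix $B\in\mathcal M\setminus\mathcal P$.

3. *A region around $B$.* We find a region $C'$ with $B\subseteq C'\subseteq C$ such that
   $$\text{every edge of }\mathcal H\text{ that misses }B\text{ and meets }C'\text{ lies inside }C'.\tag{4}$$
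   If $C=X$, take $C'=X$. Otherwise $C$ is a component of $X\setminus A$ with $A$ connected. Since $A$ misses $B$, it lies in a component $D$ of $X\setminus B$. Let $C'$ be the component of $X\setminus D$ containing $B$. It is a region because $D\in\mathsf{Res}(\mathcal H)$. It is connected, misses $A$, and meets $C$, so (1) gives $C'\subseteq C$.

   To check (4), let an edge $L$ miss $B$ and meet $C'$. If $L$ met $D$, then (1) would give $L\subseteq D$, although $D$ misses $C'$. Hence $L\subseteq X\setminus D$, and (1) gives $L\subseteq C'$.

4. *The case $C'\ne C$.* By (4), every member of $\mathcal M$ lies inside $C'$ or misses $C'$. Replace the members inside $C'$ by a maximum packing of $\mathcal P[C']$. The result is a packing in $\mathcal G[C]$, and by induction it is at least as large as $\mathcal M$. It has fewer edges outside $\mathcal P$, since $B$ was removed. This contradicts the choice of $\mathcal M$.

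5. *The case $C'=C$.* Let $D_1,\dots,D_r$ be the components of $X\setminus B$ that meet $C$. Each $D_i$ is the union of a connected family of edges missing $B$, one of which meets $C$. Applying (4) along this family gives $D_i\subseteq C\setminus B$. Thus the $D_i$ are disjoint regions smaller than $C$.

   Each member of $\mathcal M\setminus\{B\}$ lies in some $D_i$. Therefore
   $$
   |\mathcal M|\le1+\sum_i\nu(\mathcal G[D_i])
   =1+\sum_i\nu(\mathcal P[D_i])
   \le\nu(\mathcal P[C]\cup\{B\})
   =\nu(\mathcal P[C]).
   $$
   The first equality is the induction hypothesis, and the last is saturation of $C$. Since $\mathcal P\subseteq\mathcal G$, the induction is complete. ∎

*Proof of Lemma 9.* If adding $B$ raises $\nu$, then $B$ misses all members of some maximum packing of $\mathcal P$. That packing covers $U(\mathcal P)$, so $B$ misses $U(\mathcal P)$.

If adding $B$ does not raise $\nu$, normality gives a transversal $T$ of $\mathcal P\cup\{B\}$ of size $\nu(\mathcal P)$. Choose $x\in T\cap B$. The set $T\setminus\{x\}$ is a transversal of $\mathcal P[X\setminus\{x\}]$, whose packing number is thus below $\nu(\mathcal P)$. Hence $x\in B\cap U(\mathcal P)$. ∎

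## D Normal Min–Max Theorem

*Proof of Theorem 10.* Every subfamily of $\mathcal H$ is normal. In particular, Theorems 4 and 6 and Lemma 9 apply to the pool at all times.

1. *Cost of a round.* By Theorem 6, $|\mathcal T|\le2n^3+1$. By Lemma 9, adding an edge contained in the set (2) raises $\nu(\mathcal P[C\cap W])$. These numbers never decrease and are at most $n$. One call of $\mathsf{Saturate}$ therefore adds at most $n|\mathcal T|$ edges.

   In Step 2 of the round, $U(\mathcal P[W])$ is a nonempty subset of $W$, so the required element exists. The loop runs at most $n$ times. A round thus makes at most $n^2+1$ calls of $\mathsf{Saturate}$ and adds $O(n^6)$ edges.

2. *Correctness of the output.* Consider the final $W$ of a round. The round has called $\mathsf{Saturate}(W)$. Since $\mathcal P[W]$ is empty at the end of the round, it was empty when that call ended. For $C=X$, the set (2) was then $W$ itself. Hence $W$ contains no edge of $\mathcal H$, and $X\setminus W$ is a transversal. If Step 3 returns, it returns a transversal and a packing of equal size. Both are then optimal.

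3. *A sufficient condition for success.* Let $\mathcal P_0$ and $\mathcal P_1$ be the pools at the start and end of a round. We show that the round returns if $\mathsf{Res}(\mathcal P_1)\subseteq\mathsf{Res}(\mathcal P_0)$. Under this assumption, $\mathsf{Test}(\mathcal P_1)\subseteq\mathcal T$.

   Let $\mathcal P'$ be the pool at the end of any call $\mathsf{Saturate}(Y)$ in the round. For each $C\in\mathcal T$, every edge of $\mathcal H[C\cap Y]$ meets $U(\mathcal P'[C\cap Y])$. By Lemma 9, $C$ is saturated for $(\mathcal P'[Y],\mathcal P_1[Y])$. Apply Theorem 8 to
   $$\mathcal P'[Y]\subseteq\mathcal P_1[Y]\subseteq\mathcal P_1.$$
   It gives $\nu(\mathcal P'[Y])=\nu(\mathcal P_1[Y])$. From the end of that call until the end of the round, the current pool therefore satisfies
   $$\nu(\mathcal P[Y])=\nu(\mathcal P_1[Y]).\tag{5}$$

   When the round chooses $x\in U(\mathcal P[W])$, it has already called $\mathsf{Saturate}$ on both $W$ and $W\setminus\{x\}$. Removing $x$ lowers $\nu(\mathcal P[W])$ by exactly one, since at most one member of a packing contains $x$. By (5),
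   $$\nu(\mathcal P_1[W\setminus\{x\}])=\nu(\mathcal P_1[W])-1.$$
   The value $\nu(\mathcal P_1[W])$ starts at $\nu(\mathcal P_1)$ and ends at zero. Thus $|X\setminus W|=\nu(\mathcal P_1)$ at the end, and the round returns.

4. *Number of rounds.* List the pool in order of insertion, and let $\mathcal A$ be its current set of anchors. An anchor remains an anchor when the pool grows. Define
   $$\Psi(\mathcal P)=\sum_{A\in\mathcal A}\Bigl(1+\sum_{D\in\mathsf{comp}_{\mathcal P}(X\setminus A)}(2|D|-1)\Bigr).$$
   Each anchor contributes between $1$ and $2n$, so $0\le\Psi\le2n^3$.

   Fix an anchor $A$ and enlarge the pool. Every old component of $X\setminus A$ lies in a new one. Suppose a new component $D$ contains $j$ old components, of total size $s$. Replacing them by $D$ changes the inner sum by
   $$2(|D|-s)+j-1.$$
   This is positive unless $j=1$ and $s=|D|$, in which case $D$ is an old component and the change is zero. So $\Psi$ never decreases. It strictly increases whenever an anchor is added or the components left by an anchor change.

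   If a round does not return, part 3 gives $\mathsf{Res}(\mathcal P_1)\not\subseteq\mathsf{Res}(\mathcal P_0)$. By Theorem 6, applied to both pools, one of those two events has occurred. Hence there are at most $2n^3+1$ rounds.

5. *Running time.* By parts 1 and 4, the pool always has $O(n^9)$ edges. Graph search computes $\mathsf{Test}(\mathcal P)$ from the list. Each set $U(\mathcal P[C\cap W])$ requires at most $n+1$ linear programs of polynomial size. Each search for an edge requires at most $n+1$ tests, and $\mathsf{Saturate}$ makes at most $|\mathcal T|$ searches before adding an edge or stopping.

   To extract a maximum packing, scan a copy of the final pool and discard each edge whose removal preserves $\nu$. What remains is an inclusion-minimal family with that packing number, hence a maximum packing. All steps take polynomial time. ∎

## E Realizability and Complexity Proofs

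The next construction is a simple form of the circuit games in [13].

**Lemma 15.** *Let $\varphi$ be a Boolean circuit on inputs $X$ with $\varphi(\varnothing)=0$. In polynomial time, we can construct an instance of $\Pi_{\mathsf{Win}}$ with mutable moves $X$ and $E=\varnothing$ such that $\mathsf{ans}(\Delta)=\top$ if $\varphi(\Delta)=1$, and $\mathsf{ans}(\Delta)=\mathsf u$ otherwise.*

*If $\varphi$ recognizes the transversals of a nonempty hypergraph $\mathcal H$ in which no edge contains another, then $\top$ is reachable, $\mathcal H_{E,\top}=\mathcal H$, and coverage holds.*

*Proof.* Rewrite $\varphi$ with NAND gates. Give each $x\in X$ a position whose only possible move is a mutable move, identified with $x$, to a terminal position. This position wins if $x\in\Delta$ and loses otherwise. Give each gate a position with fixed moves to its inputs. By induction, a gate position wins if the gate has value $1$ and loses otherwise.

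Let $z$ be a position whose only move leads to the output. Give the query position a self-loop and a move to $z$. If $\varphi(\Delta)=1$, then $z$ loses and the query position wins. Otherwise $z$ wins and the query position is drawn.

For the second statement, the $\top$-interventions are the transversals of $\mathcal H$, and $X$ is one of them. A set $B$ meets every transversal exactly when $X\setminus B$ is not a transversal, that is, when $B$ contains an edge. By the proof of Lemma 3, the supports are the minimal such sets, which are the edges. A set that is not an intervention misses an edge, so coverage holds. ∎

*Proof of Example 12.* The set $S_v$ meets $B_K$ exactly when $v\in K$. Distinct sets $S_u,S_v$ meet exactly when $uv\in A$. As $G$ has no triangle, a pairwise intersecting subfamily contains at most two sets of the form $S_v$. It has the common element $o$, $v$, or $uv$, according as it contains none, one, or two. This proves the Helly property.

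The complement of the intersection graph arises from the complement of $G$, which is perfect, by adding the vertices $B_K$. The neighbourhood of $B_K$ there is $\{S_v\mid v\notin K\}$. This is a clique because $K$ is a vertex cover. Adding a vertex whose neighbourhood is a clique preserves perfection, so Theorem 4 gives normality.

No set of the family contains another. Indeed, $S_v\subseteq B_K$ would put $v$ and all its neighbours in $K$, contrary to minimality. Also, $B_K\subseteq B_{K'}$ implies $K=K'$, no $S_v$ contains $o$, and $v\in S_u$ only if $u=v$.

A set $W$ contains some $B_K$ exactly when $o\in W$ and there is a vertex cover inside $W$ that contains no edge of $A\setminus W$. This is a 2-SAT condition. The transversals are therefore recognized by a polynomial-size circuit, and Lemma 15 gives the game.

A packing consists of at most one $B_K$ and the sets $S_v$ for an independent set of $G$. A maximum independent set together with its complementary cover attains the stated optimum. If $G$ has a cycle, it has an induced cycle of length at least four, whereas intersection graphs of subtrees are chordal. Finally, each choice of one endpoint per edge of an induced matching extends to a different maximal independent set. Their complements are distinct minimal vertex covers. ∎

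*Proof of Proposition 13.*

1. Subdividing one edge of a graph twice raises its vertex cover number by one. Doing this to every edge shows that minimum vertex cover is NP-hard on triangle-free graphs. The edges of such a graph have the Helly property. Apply Lemma 15 to this hypergraph.

2. Let $\psi$ be a CNF formula on $m\ge1$ variables. We may assume that no clause is empty, contains complementary literals, or contains another clause. Let $X$ consist of the literals and a fresh element $o$. Take the edge $\{y,\neg y\}$ for each variable $y$, and the edge $\{o\}\cup K$ for each clause $K$.

   No edge contains another. The variable edges are pairwise disjoint and the clause edges pairwise intersect. The intersection graph is thus split, hence chordal. A transversal of size $m$ consists of one literal per variable and meets every clause. Hence $\tau=m$ exactly when $\psi$ is satisfiable. Apply Lemma 15.

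3. If $\psi$ is satisfiable, the preceding instance has $\tau=\nu=m$, and each minimum intervention is a satisfying assignment. Given any $\psi$, run the supposed algorithm for its polynomial time bound and check its output. This decides satisfiability.

4. Let $\psi$ have at most one satisfying assignment. Test the all-false assignment first. If it fails, apply the first part of Lemma 15 to $\psi$. When $\psi$ is satisfiable, there is exactly one intervention $\Delta$, and the supports are the singletons of its elements. Running the supposed algorithm for its time bound and checking its output therefore decides satisfiability of formulas with at most one solution. By the theorem of Valiant and Vazirani [16], a polynomial-time algorithm for this promise problem implies $\mathrm{NP}=\mathrm{RP}$. ∎
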